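# Flows Without Tracks: The Size of Sketches That Reveal Only Short Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Counting sketches installed to measure flows between pairs of sensors also measure longer paths. We ask what it costs to prevent this. The task is to estimate, with error $\varepsilon n$ among at most $n$ persons, the traffic on every route through at most $d$ of $k$ sensors. The distribution of the estimates must depend only on the true traffic on these routes, up to statistical distance $\delta$. For flows ($d=2$), $O(\varepsilon^{-2})$ bits per sensor suffice for every $k$. For every fixed $d\ge3$, small enough $\varepsilon$ and $\delta$, and large $n$, we prove that each sensor must send $\Omega(k/\varepsilon^2)$ bits, even to a trusted coordinator. With such a coordinator and fixed $\delta>0$, this is tight up to logarithmic factors for constant $\varepsilon$. If $\varepsilon$ is small enough in terms of $k$, $d$ and $\delta$, the optimal size is $\Theta(k/\varepsilon^2)$ for $d=3$, and for larger $d$ we determine the exponent of $k$ to within $1/2$.

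## 1 Introduction

Kamp, Kopp, Mock, Boley and May [15] monitor mobility with stationary sensors that hash device addresses into Linear Counting sketches [21]. From these sketches they estimate crowds, flows between two locations, and paths through several locations. Their design principle is that a system should keep only the information that its task needs.

Suppose that an operator may measure flows but not paths. Consider three sensors and two populations. The first is spread evenly over the visit patterns $000,011,101,110$, and the second over $100,010,001,111$. Each sensor sees the same number of persons in both, and all flows agree. Yet nobody passes all three sensors in the first population, and a quarter of the second does. The path estimator of [15] tells them apart.

This paper asks how large sketches must be if **routes with at most $d$ stops are measured and nothing else is revealed**. Without the second requirement, sampling gives a size independent of the number $k$ of sensors, for every $d$. With it, the answer changes between $d=2$ and $d=3$.

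The table gives our bounds in bits per sensor. We fix $d$ and a permitted leakage $0<\delta\le 9^{-d}/48$. The lower bounds are for sufficiently large populations, and the upper bounds for $d\ge3$ use a trusted coordinator.

| stops | accuracy | necessary | sufficient |
|---|---|---|---|
| $d=2$ | any $\varepsilon$ | | $O(1/\varepsilon^{2})$ |
| $d\ge3$ | small constant $\varepsilon$ | $\Omega(k)$ | $O(k\log^4k)$ |
| $d=3$ | $\varepsilon\le\varepsilon_0(k,d,\delta)$ | $\Omega(k/\varepsilon^2)$ | $O(k/\varepsilon^2)$ |
| $d\ge4$ | $\varepsilon\le\varepsilon_0(k,d,\delta)$ | $\Omega(k^{\lceil d/2\rceil-1}/\varepsilon^2)$ | $O(k^{\gamma_d}/\varepsilon^2)$ |

Here
$$\gamma_d=\lceil d/2\rceil\,\frac{d-2}{d-1}<\lceil d/2\rceil-\tfrac12 .$$

The obstacle is that the errors on two short routes can be correlated through the persons who travel both. This correlation betrays a longer route. For $d=2$, Gaussian sketches avoid it, because a centered Gaussian vector is determined by its covariances. Our lower bound shows that no sketch of any form plays this role for $d\ge3$.

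The matching upper bound for $d=3$ borrows the idea of [15] to put many persons into one bucket, and uses load factor $k$. It beats every sampling scheme by a factor of order $k$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the sketches, and Section 5 proves the lower bounds. Section 6 determines the cost of sampling, and Section 7 lists limitations and open cases.

## 2 Related Work

Traffic through several locations has been estimated from bitmaps [15, 20] and from differentially private Bloom filters [2]. These works aim to protect individuals. They do not restrict which aggregate patterns can be learned. Without privacy, route counts are itemset frequencies, for which Liberty et al. [17] show that sampling is essentially optimal in many parameter regimes.

Our privacy notion is the *functional privacy* of Feigenbaum et al. [7], applied to the vector of all short-route counts. For a single quantity it is often cheap. Low-communication protocols are known for Euclidean distance [13] and for componentwise combinations of vectors held by many parties [14], and there are general transformations [18, 22]. The negative results of Halevi et al. [10] concern computation time for NP-hard functions. We know of no earlier lower bound on communication for the functionally private release of marginals.

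The closest lower bounds concern replicability. Bun et al. [4] show that replicable estimation of $k$ one-way marginals needs roughly $k$ samples, and Hopkins et al. [12] relate replicable mean estimation to isoperimetric tilings. Our Lemma 4 has a similar geometric role. Those bounds do not imply ours. They count samples, whereas we allow arbitrary functions of a sensor's entire input, and this changes the answer (Section 6). Also, on the product distributions used in [4], the marginals determine everything, so there is nothing to hide.

Several tools are borrowed:

- Theorem 1 is a direct use of Charikar's hyperplane sketch [5]. Rotation invariance was used for privacy in [13].
- Theorem 2 reanalyzes the algorithm of Hardt, Ligett and McSherry [11].
- Random roots of unity come from streaming algorithms [8, 16].
- Lemma 4 uses the volume argument of Donoho and Stark [6].
- Lemma 5 is a standard strong data processing inequality [1], used for correlation estimation in [9].

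## 3 Application Scenarios

There are $k\ge d$ sensors. A scanner that operates in several time intervals counts as several sensors. Sensor $i$ holds a set $\mathcal R_i$ of addresses from a finite space $\mathcal A$ with $|\mathcal A|\ge n$. A **population** is a tuple $(\mathcal R_1,\dots,\mathcal R_k)$ whose union has at most $n$ elements.

The **trajectory** $x_a\in\{0,1\}^k$ of an address records which sensors saw it. All trajectories are allowed, as is natural when the time intervals are disjoint. Let $\mu$ be the empirical distribution of the trajectories, padded to $n$ persons with zero trajectories.

A **route** is a nonempty set $I\subseteq[k]$, and its **frequency** is
$$f_I=\frac1n\Big|\bigcap_{i\in I}\mathcal R_i\Big|=\mathbb E_\mu\prod_{i\in I}x_i .$$
The vector $f\in[0,1]^D$ lists the frequencies of the $D$ routes with $|I|\le d$.

In a **scheme**, the sensors share a secret random key of unrestricted length, which plays the role of the hash function. Each sensor sends a sketch of $b$ bits, an arbitrary function of its readings and the key. A coordinator turns the sketches into a **report** $\hat f\in\mathbb R^D$. The scheme is **$\varepsilon$-accurate** if $\mathbb E(\hat f_I-f_I)^2\le\varepsilon^2$ for every population and every route with $|I|\le d$.

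Throughout, $\varepsilon,\delta\le1/2$, and TV denotes total variation distance. Constants $c,C$ and implied constants depend only on $d$ unless stated otherwise.

### 3.1 Publishing a Report

In the first scenario the coordinator is trusted and may use the key. Only the report becomes public. The scheme is **$(d,\delta)$-private** if any two populations with the same vector $f$ give reports whose laws are within TV distance $\delta$.

We will use the following routine. In a **sample of size $m$**, the key gives each address an independent $\mathrm{Poisson}(m/n)$ number of copies. Apart from zero trajectories, which never matter, the trajectories of the copies form a Poisson process of intensity $m\mu$.

To transmit the sample, give each copy a uniform label in $[m^3]$. Each sensor sends the sorted labels of the copies it saw, or an overflow flag if there are more than $2m$. This takes $O(m\log m)$ bits. By Chebyshev's inequality and a union bound over label collisions, the coordinator recovers all nonzero sampled trajectories except with probability $2/m$. Thus $m=O(\varepsilon^{-2})$ gives an $\varepsilon$-accurate scheme, with no privacy guarantee.

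### 3.2 Hiding Paths from the Coordinator

In the second scenario an attacker may take over the coordinator. A scheme is **strongly $(d,\delta)$-private** if the coordinator does not use the key and the condition above holds for the joint law of all sketches. This implies $(d,\delta)$-privacy, so our lower bounds cover both scenarios.

A simple solution runs the sampling routine with an independent key for every set of $d$ sensors. The law of each run depends only on the Venn diagram of those $d$ readings, which $f$ determines. This is strongly $(d,0)$-private and takes $O(k^{d-1}\varepsilon^{-2}\log(1/\varepsilon))$ bits per sensor.

## 4 Constructing Private Sketches

### 4.1 Flow Estimation

For flows, the dependence on $k$ can be removed completely.

**Theorem 1.** *For $d=2$ and all $k,n$, there is an $\varepsilon$-accurate, strongly $(2,0)$-private scheme with $b=O(\varepsilon^{-2})$.*

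*Proof.* The key provides independent standard Gaussians $g_a$ and $g_i'$. Put
$$G_i=\sum_{a\in\mathcal R_i}g_a+\sqrt{n-|\mathcal R_i|}\;g'_i .$$
The vector $G/\sqrt n$ is centered Gaussian with unit variances and correlations $f_{\{i,j\}}$. Sensor $i$ sends the signs of $m$ independent copies of $G_i$, together with $f_{\{i\}}$ rounded to a multiple of $\varepsilon$. The joint law of all sketches is then a function of $f$.

The signs of $G_i$ and $G_j$ differ with probability $\arccos(f_{\{i,j\}})/\pi$ [5]. If $\hat q$ is the observed fraction of differences, then $\cos(\pi\hat q)$ has mean squared error at most $\pi^2/(4m)$. Take $m=\lceil\pi^2/(4\varepsilon^2)\rceil$. □

### 4.2 Path Estimation at Fixed Accuracy

At fixed accuracy, a trusted coordinator can reduce the size from $k^{d-1}$ to nearly $k$.

**Theorem 2.** *For all $d\ge3$, $k$, $n$ and $\delta>0$, there is an $\varepsilon$-accurate $(d,\delta)$-private scheme with $b=O(m\log m)$, where $m=O(k\log^3k/(\delta^2\varepsilon^4))$.*

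*Proof.* Transmit a sample of size $m$. Reports will lie in $[0,1]^D$, so failed transmissions change the mean squared error and the law of the report by at most $2/m$. We analyze the algorithm on the true sample.

Let $\tilde f_I$ be the number of copies on route $I$, divided by $m$. Put $\Delta=\|\tilde f-f\|_\infty$ and $\Lambda=\ln(2D)$. Bernstein's inequality for Poisson variables and a union bound give $\mathbb E\Delta^2=O(\Lambda/m)$ for $m\ge\Lambda$.

Consider the $2D$ queries $q(x)=\pm\prod_{i\in I}x_i$. Write $q(\nu)$ for the mean under $\nu$, and $\tilde q=\pm\tilde f_I$. Start with the uniform distribution $\nu_1$ on $\{0,1\}^k$. In round $j=1,\dots,R$, choose $q_j$ with probability proportional to $\exp(\lambda(\tilde q-q(\nu_j)))$, and set $\nu_{j+1}\propto\nu_je^{\beta q_j}$ with $\beta=\sqrt{k/R}$. Report the frequencies of $R^{-1}\sum_j\nu_j$.

For accuracy, Hoeffding's lemma gives
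$$\mathrm{KL}(\mu\|\nu_j)-\mathrm{KL}(\mu\|\nu_{j+1})\ge\beta\,(q_j(\mu)-q_j(\nu_j))-\beta^2/8 .$$
Since $\mathrm{KL}(\mu\|\nu_1)\le k$, the average of $q_j(\mu)-q_j(\nu_j)$ is at most $2\sqrt{k/R}$. Let $Y_j$ be the amount by which $q_j$ falls short of maximizing $\tilde q-q(\nu_j)$. Then $\mathbb P(\lambda Y_j>\Lambda+y)\le e^{-y}$, so $\|Y_j\|_{L^2}\le(\Lambda+2)/\lambda$. By convexity,
$$\|\hat f-f\|_\infty\le2\sqrt{k/R}+2\Delta+\frac1R\sum_jY_j .$$

For privacy, compare with the ideal run that uses $f$ in place of $\tilde f$. Its law depends only on $f$. Given the sample and the earlier choices, the log-likelihood ratio of the two laws of $q_j$ ranges over an interval of length at most $2\lambda\Delta$. Their divergence is therefore at most $\lambda^2\Delta^2/2$, by Hoeffding's lemma. By the chain rule and Pinsker's inequality, the two runs are within TV distance $\lambda\sqrt R\,\mathbb E\Delta/2$.

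Take $R=\lceil Ck/\varepsilon^2\rceil$, $\lambda=C\Lambda/\varepsilon$ and $m=\lceil C'k\Lambda^3/(\delta^2\varepsilon^4)\rceil$, with $C$ and then $C'$ large enough. □

### 4.3 Overloaded Buckets

To reach the dependence $\varepsilon^{-2}$, we first build an unbiased estimator whose covariance is dominated by a matrix that depends only on $f$. Let $d\ge3$, $h=\lfloor d/2\rfloor$ and $\bar h=\lceil d/2\rceil$. Fix the **load factor**
$$t=k^{\bar h/(d-1)}\in[1,k].$$

A **bucket** is a sample of size $t$ in which each copy $c$ carries an independent uniform $d$-th root of unity $w_c$. Put $S=\sum_cw_cx_c\in\mathbb C^k$. Sensor $i$ can compute $S_i$.

The sensor rounds the real and imaginary parts of $S_i$ to adjacent multiples of $\sqrt t$, randomly and without bias. It does this $d$ times independently and obtains $S_i^{(1)},\dots,S_i^{(d)}$. Given $S$, the errors $\zeta_i^{(l)}=S^{(l)}_i-S_i$ are independent and centered, with $\mathbb E|\zeta_i^{(l)}|^2\le t$.

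For every route $I$ with $|I|\le d$, fix a tuple $(i_1,\dots,i_d)$ that lists $I$, with repetitions if necessary. The **bucket estimator** is
$$Z_I=\frac1t\operatorname{Re}\prod_{l=1}^dS^{(l)}_{i_l}.$$

To bound its covariance, let $K_j=\mathbb E_\mu(xx^\top)^{\otimes j}$. For $1\le j\le h$, the entries of $K_j$ are entries of $f$. Since $xx^\top\preceq k\,\mathrm{Id}$,
$$K_j\preceq\bar K_j:=\begin{cases}K_j&j\le h,\\ k^{j-h}\,\mathrm{Id}^{\otimes(j-h)}\otimes K_h&j>h.\end{cases}\tag{1}$$
Each $\bar K_j$ depends only on $f$.

**Lemma 1.** *We have $\mathbb EZ=f$ and $\operatorname{Cov}Z\preceq\mathbf C(f)$, where $\mathbf C$ is a symmetric matrix of polynomials and $\mathbf C(f)_{II}=O(k^{\gamma_d})$ for every population.*

*Proof.* A product of $d$ weights has mean one if all factors belong to the same copy, and mean zero otherwise. Hence $\mathbb EZ=f$.

Regard $T\in\mathbb R^D$ as a $d$-linear form with coefficient $T_I$ at the tuple chosen for $I$. Then $t\langle T,Z\rangle$ is the real part of
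$$T(S^{(1)},\dots,S^{(d)})=\sum_{A\subseteq[d]}X_A,$$
where $X_A$ has argument $\zeta^{(l)}$ in the positions $l\in A$ and $S$ elsewhere. For $\mathbf i\in[k]^A$, let $T_{\mathbf i}$ be the form obtained by fixing the indices in $A$. We claim that
$$\mathbb E|X_A-\mathbb EX_A|^2\le d!\;t^{|A|}\sum_{\mathbf i\in[k]^A}\mathbb E\sum_{\mathbf c}T_{\mathbf i}(x_{\mathbf c})^2,\tag{2}$$
where $\mathbf c$ runs over all tuples of copies indexed by $[d]\setminus A$.

If $A\neq\emptyset$, orthogonality of the rounding errors gives
$$\mathbb E\big[|X_A|^2\mid S\big]\le t^{|A|}\sum_{\mathbf i}|T_{\mathbf i}(S,\dots,S)|^2.$$
Expand $S$ and condition on the copies. Every copy occurs fewer than $d$ times in $\mathbf c$, so the weight products of two tuples are orthogonal unless the tuples are permutations of each other. Cauchy–Schwarz within each permutation class gives (2).

If $A=\emptyset$, the same argument covers the nonconstant tuples, whose sum has conditional mean zero. The constant tuples contribute the Poisson sum $\sum_cT(x_c,\dots,x_c)$, whose variance is $\mathbb E\sum_cT(x_c,\dots,x_c)^2$. This proves (2).

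Now sort the tuples $\mathbf c$ by the partition $\mathcal P$ of $[d]\setminus A$ into blocks of equal copies. By the factorial moment formula for Poisson processes, the tuples with pattern $\mathcal P$ contribute
$$t^{|\mathcal P|}\Big\langle T_{\mathbf i},\Big(\bigotimes_{B\in\mathcal P}K_{|B|}\Big)T_{\mathbf i}\Big\rangle,$$
where each factor acts on the positions in its block. Apply (1), and Cauchy–Schwarz over $A$. We may then take for $\mathbf C(f)$ the restriction to the chosen tuples of
$$2^dd!\sum_{A,\mathcal P}t^{|A|+|\mathcal P|-2}\;\mathrm{Id}^{\otimes A}\otimes\bigotimes_{B\in\mathcal P}\bar K_{|B|}.$$

Consider a term with $|A|+|\mathcal P|=q$. At most one block has more than $h$ elements, and it has at most $d-q+1$. The diagonal entries of the term are therefore at most $t^{q-2}k^{\max(0,\bar h-q+1)}$. For $q\le\bar h+1$ this equals $(k^{\bar h}/t)(t/k)^{q-1}\le k^{\bar h}/t$. For larger $q$ it is at most $t^{d-2}$. Both bounds equal $k^{\gamma_d}$ by the choice of $t$. □

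### 4.4 Equalizing the Error

The covariance of $Z$ still depends on long routes. The coordinator estimates it and adds the noise that is missing to reach $\mathbf C(f)+\mathrm{Id}$.

**Lemma 2.** *Consider a family of laws on $\mathbb R^D$ with uniformly bounded fourth moments. Suppose that each has a mean $f\in[0,1]^D$ and a covariance $\Sigma\preceq\mathbf C(f)$, for one continuous symmetric-matrix function $\mathbf C$ on the cube. From $m$ independent draws one can compute $\hat f$ such that, uniformly over the family as $m\to\infty$,*
$$\mathrm{TV}\Big(\mathrm{law}(\hat f),\,\mathcal N\big(f,\tfrac1m(\mathbf C(f)+\mathrm{Id})\big)\Big)\to0,\qquad m\,\mathbb E(\hat f_I-f_I)^2=\mathbf C(f)_{II}+1+o(1).$$

*Proof.* Let $\bar Z$ and $\hat\Sigma$ be the empirical mean and covariance, and let $Z^\circ$ be the point of the cube nearest to $\bar Z$. Put
$$\Gamma=\mathrm{Id}+[\mathbf C(Z^\circ)-\hat\Sigma]_+,\qquad \hat f=\bar Z+m^{-1/2}\,\Gamma^{1/2}G,$$
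where $[\cdot]_+$ replaces negative eigenvalues by zero and $G$ is an independent standard Gaussian vector. Since $\hat\Sigma\succeq0$, the matrix $\Gamma$ is uniformly bounded.

By compactness it suffices to treat sequences of laws with $f_m\to f$ and $\Sigma_m\to\Sigma$. Lyapunov's central limit theorem gives $W_m:=\sqrt m(\bar Z-f_m)\Rightarrow\mathcal N(0,\Sigma)$. Chebyshev's inequality gives $\Gamma\to\mathrm{Id}+\mathbf C(f)-\Sigma$ in probability.

The density of $\sqrt m(\hat f-f_m)$ at $y$ is $\mathbb E\,g_\Gamma(y-W_m)$, where $g_\Gamma$ is the density of $\mathcal N(0,\Gamma)$. The integrand is bounded and continuous on $\Gamma\succeq\mathrm{Id}$. So the density converges pointwise to that of $\mathcal N(0,\mathbf C(f)+\mathrm{Id})$, as does the density of $\mathcal N(0,\mathbf C(f_m)+\mathrm{Id})$. Scheffé's lemma gives the first claim. The second follows from $m\,\mathbb E(\hat f_I-f_{m,I})^2=(\Sigma_m)_{II}+\mathbb E\Gamma_{II}$ and bounded convergence. □

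**Theorem 3.** *For $d\ge3$ and $\delta>0$ there is $\varepsilon_0(k,d,\delta)>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $n$, there is an $\varepsilon$-accurate $(d,\delta)$-private scheme with $b=O(k^{\gamma_d}/\varepsilon^2)$. For $d=3$ this is $O(k/\varepsilon^2)$.*

*Proof.* Use $m$ independent buckets. With $\lambda=tf_{\{i\}}\le t$, we have $\mathbb E|S_i|^2=\lambda$ and $\operatorname{Var}|S_i|^2=\lambda^2+\lambda\le2t^2$. Hence the sum of $|S_i|^2$ over the buckets exceeds $2tm$ with probability at most $2/m$. In that event sensor $i$ sends a flag and the report is zero.

Otherwise each of its $d$ roundings, divided by $\sqrt t$, is a vector in $\mathbb Z^{2m}$ of $\ell_1$-norm at most $\sqrt{2m}\sqrt{2m}+2m=4m$. A unary code with a sign bit and a stop bit per coordinate takes at most $8m$ bits. So $b=8dm+1$ suffices.

The coordinator applies Lemma 2 to the $m$ bucket estimators. Their fourth moments are bounded in terms of $k$ and $d$, since a bucket contains at most $\mathrm{Poisson}(t)$ nonzero trajectories. Flags change the law and the mean squared error by at most $2k/m$.

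For $m\ge m_0(k,d,\delta)$, the report is thus within $\delta/2$ of a law determined by $f$. Its mean squared error is $O(k^{\gamma_d}/m)$, because $\gamma_d\ge1$. Take $m=\lceil Ck^{\gamma_d}/\varepsilon^2\rceil$, which exceeds $m_0$ for small $\varepsilon$. □

## 5 Privacy Analysis

We now show that the growth with $k$ is forced by privacy.

**Theorem 4.** *Let $d\ge3$ and $\delta\le9^{-d}/48$. There is $c=c(d)>0$ such that, for $n\ge n_0(k,d,\varepsilon)$, every $\varepsilon$-accurate $(d,\delta)$-private scheme satisfies*

*(a) $b\ge ck/\varepsilon^2$, if $\varepsilon\le c$;*

*(b) $b\ge ck^{\lceil d/2\rceil-1}/\varepsilon^2$, if $\varepsilon\le ck^{-d}$.*

*Both bounds hold for the sketch of each single sensor, even if all other sensors send their complete readings.*

The proof has two sides. An accurate report on $N$ routes must react when all $N$ values move by about $\varepsilon/\sqrt N$ in some direction from a suitable family. For each such direction, we construct a population on which a short sketch cannot detect the move. Privacy forces the report to be as insensitive on every other population with the same $f$.

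### 5.1 From Populations to Distributions

Privacy compares populations with exactly equal counts. To apply it to random populations, we add a little padding.

Let $L=\lceil n^{2/3}\rceil$ and let $\mu$ now be any distribution on $\{0,1\}^k$. Give $n-DL$ fixed addresses independent trajectories from $\mu$. For every route with $|I|\le d$, add $U_I$ addresses that visit exactly $I$, where the $U_I$ are independent and uniform on $[L]$. Let $P_\mu$ be the law of the report on this population.

**Lemma 3.** *Fix $k$ and $d$. The following holds as $n\to\infty$, uniformly over distributions and over $\varepsilon$-accurate $(d,\delta)$-private schemes. Under $P_\mu$, $\hat f_I$ estimates $\mathbb E_\mu\prod_{i\in I}x_i$ with root mean squared error at most $\varepsilon+o(1)$. If $\mu$ and $\mu'$ have the same moments up to order $d$, then $\mathrm{TV}(P_\mu,P_{\mu'})\le\delta+o(1)$.*

*Proof.* Constants in this proof may depend on $k$. The first claim holds because the random frequency $f_I$ is within $O(n^{-1/3})$ of the moment in $L^2$.

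For the second, write $nf=V+WU$. Here $V$ counts the addresses drawn from $\mu$, and $W_{II'}=\mathbf 1\{I\subseteq I'\}$. The matrix $W$ is unitriangular, so its inverse is integral. Let $V'$ be an independent count vector for $\mu'$. The means agree, so $\mathbb E\|V-V'\|_1=O(\sqrt n)$.

An integer shift $v$ changes the law of $U$ by at most $\|v\|_1/L$ in TV. Apply this with $v=W^{-1}(V-V')$. The two populations can then be coupled to have the same $f$ with probability $1-O(n^{-1/6})$, and privacy gives the claim. □

### 5.2 Accurate Reports Are Sensitive

**Lemma 4.** *Let $Q_\theta$, $\theta\in[-r,r]^N$, be laws of an estimate $\hat\theta\in\mathbb R^N$, with jointly measurable densities $q_\theta$ with respect to a common measure. Suppose $\mathbb E_\theta\|\hat\theta-\theta\|^2\le N\alpha^2$ for all $\theta$. Let $v\in\{\pm1\}^N$ be random, with*
$$\mathbb P\big(|\langle\xi,v\rangle|\ge\|\xi\|/2\big)\ge\kappa\quad\text{for all }\xi\in\mathbb R^N.$$
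*If $0<\alpha\le10^{-4}r\sqrt\kappa$, then there are $\theta$, a value of $v$, and $|\tau|\le\eta:=800\alpha/\sqrt N$ such that $\theta$ and $\theta+\tau v$ lie in the cube and $\mathrm{TV}(Q_\theta,Q_{\theta+\tau v})\ge\kappa/6$.*

*Proof.* Let $\Delta$ be the supremum of these distances. Put $\varphi(\theta)=\prod_j\sqrt{2/r}\cos(\pi\theta_j/r)$ on $[-r/2,r/2]^N$, and $\varphi=0$ elsewhere. Then $\|\varphi\|_2=1$ and $\|\partial_v\varphi\|_2=\pi\sqrt N/r$. The function
$$F(\theta,\hat\theta)=\varphi(\theta)\sqrt{q_\theta(\hat\theta)}$$
has $L^2$-norm one. Let $F_{\tau v}$ be its shift by $\tau v$ in $\theta$. Since $\eta\le r/2$ and $\|\sqrt q-\sqrt{q'}\|_2^2\le\|q-q'\|_1$, the triangle inequality gives, for $|\tau|\le\eta$,
$$\|F_{\tau v}-F\|_2\le\pi\eta\sqrt N/r+\sqrt{2\Delta}\le0.26\sqrt\kappa+\sqrt{2\Delta}.\tag{3}$$

Let $F_1$ be the restriction of $F$ to $\|\theta-\hat\theta\|\le4\alpha\sqrt N$. Markov's inequality gives $\|F-F_1\|_2\le1/4$. Take the unitary Fourier transform in $\theta$, and put $R=4/\eta$. A ball of radius $a$ has volume at most $(a\sqrt{2\pi e/N})^N$. By Cauchy–Schwarz for each $\hat\theta$, the squared norm of $\widehat{F_1}$ on $\|\xi\|\le R$ is at most
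$$(2\pi)^{-N}\operatorname{vol}(B_R)\operatorname{vol}(B_{4\alpha\sqrt N})\le(e/50)^N\le1/16.$$
So $\widehat F$ has norm at most $1/2$ on this ball, and squared norm at least $3/4$ outside it.

Choose $\tau$ uniformly in $[-\eta,\eta]$. If $\|\xi\|>R$, then $y=\eta|\langle\xi,v\rangle|\ge2$ with probability at least $\kappa$. In that case
$$\mathbb E_\tau|e^{i\tau\langle\xi,v\rangle}-1|^2=2\Big(1-\frac{\sin y}y\Big)\ge1.$$
Plancherel's theorem now gives $\mathbb E\|F_{\tau v}-F\|_2^2\ge3\kappa/4$. Together with (3), this yields $\sqrt{2\Delta}\ge0.6\sqrt\kappa$, so $\Delta>\kappa/6$. □

### 5.3 Short Sketches Are Insensitive

We include the proof of the following standard inequality.

**Lemma 5.** *Let $(u_a,s_a)$ be independent pairs. Suppose that $s_a$ equals $1$ and $-1$ with probability $p/2$ each and is otherwise $0$, and that $u_a$ is a sign with conditional mean $\rho s_a$. If $M$ is a $b$-bit function of $u=(u_a)$, then the law of $(M,s)$ is within TV distance $|\rho|\sqrt{pb}$ of the product of its marginals.*

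*Proof.* The divergence of a sign with mean $y$ from a uniform sign is $\psi(y)=\sum_{j\ge1}y^{2j}/(2j(2j-1))$. Thus $\psi(\rho y)\le\rho^2\psi(y)$. Put $V_a=(M,u_{<a})$ and $y_a=\mathbb E[u_a\mid V_a]$. The chain rule and data processing for mutual information give
$$\mathrm{MI}(M;s)\le\sum_a\mathrm{MI}(V_a;s_a)=p\sum_a\mathbb E\psi(\rho y_a)\le p\rho^2\sum_a\mathrm{MI}(V_a;u_a)=p\rho^2\,\mathrm{MI}(M;u).$$
This is at most $p\rho^2b\ln2$. Apply Pinsker's inequality. □

### 5.4 Proof of Theorem 4

Write a trajectory in signs as $2x-1=(u,y)$, where $u$ belongs to the sensor whose sketch we bound. Let $\chi_J(y)=\prod_{i\in J}y_i$. We construct a family $\mathcal J$ of $N$ sets of $d-1$ other sensors, numbers $p,r\in(0,1]$, and two kinds of distributions.

- For $\theta\in[-r,r]^{\mathcal J}$, a **base** $\nu_\theta$ has $\mathbb E[u\chi_J(y)]=\theta_J$ for $J\in\mathcal J$. All other multilinear monomials of degree $1,\dots,d$ have mean zero.
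- For $z\in\{\pm1\}^{k-1}$, a **probe** is a random pair $(s,y)$, with $s$ distributed as in Lemma 5, such that
$$\mathbb E\chi_J(y)=0\quad(1\le|J|\le d),\qquad \mathbb E[s\chi_J(y)]=p\,\chi_J(z)\,\mathbf 1\{J\in\mathcal J\}\quad(|J|\le d-1).\tag{4}$$

*Construction for (a).* Let $\mathcal J$ consist of $N=\lfloor(k-1)/(d-1)\rfloor$ disjoint sets, and let $p=r=1$. Relative to the uniform distribution, give the base the density $\prod_J(1+\theta_Ju\chi_J(y))$. In the probe, give $y$ the conditional density $\prod_J(1+s\chi_J(z)\chi_J(y))$.

A product of two or more of the $\chi_J$ has degree at least $2(d-1)>d$, so all requirements hold. This is the step that fails for $d=2$.

*Construction for (b).* Split the other sensors into $d-1$ groups of nearly equal size. Let $\mathcal J$ consist of the sets with one sensor from each group, so $ck^{d-1}\le N\le k^{d-1}$. Take $r=1/N$ and the base density $1+u\sum_J\theta_J\chi_J(y)$.

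By Alon, Babai and Itai [3], there is a list of at most $2(2k)^{\lfloor d/2\rfloor}$ vectors in $\{\pm1\}^k$ such that any $d$ coordinates of a random entry are independent and uniform. Delete one coordinate, and multiply all entries by a fixed sign vector so that the first is $z$. Let $1/p$ be the length of the list.

Draw an entry and multiply its $j$-th group by an independent uniform sign $\sigma_j$, for each $j$. This gives $y$. Put $s=\prod_j\sigma_j$ if the first entry was drawn, and $s=0$ otherwise.

The first part of (4) is inherited from the list. Moreover, $\mathbb E[s\chi_J(y)]$ equals $p\chi_J(z)$ if $J$ meets every group in an odd number of elements, and is zero otherwise. For $|J|\le d-1$, this condition means $J\in\mathcal J$.

*Sensitivity.* Let $\mu_\theta$ be the equal mixture of $\nu_\theta$ and the uniform distribution. Then $\theta_J=2\,\mathbb E_{\mu_\theta}[u\chi_J(y)]$. Expanding $u\chi_J(y)$ in the variables $x_i$ gives coefficients of total absolute value $3^d$. By Lemma 3, for large $n$ the report yields an estimate of each $\theta_J$ with root mean squared error at most $\alpha=4\cdot3^d\varepsilon$. Its laws are mixtures of finitely many fixed laws with weights polynomial in $\theta$, so they have densities as in Lemma 4.

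Let $v(z)=(\chi_J(z))_{J\in\mathcal J}$ with $z$ uniform. Then $g=\langle\xi,v(z)\rangle$ is a polynomial of degree at most $d$ with $\mathbb Eg^2=\|\xi\|^2$. Bonami's lemma [19, Ch. 9] states that $\mathbb Eg^4\le9^d(\mathbb Eg^2)^2$. By the Paley–Zygmund inequality, we may take $\kappa=9^{-d}/2$.

In both cases the assumption on $\varepsilon$ ensures $\alpha\le10^{-4}r\sqrt\kappa$ and $\eta\le p$. Lemma 4 gives $\theta$, $z$ and $|\tau|\le\eta$ with
$$\mathrm{TV}(P_{\mu_\theta},P_{\mu_{\theta+\tau v(z)}})\ge\kappa/6.$$

*Change of population.* For $|\rho|\le1$, let $\nu'_\rho$ be the law of $(u,y)$ when $(s,y)$ is the probe for $z$ and $u$ has conditional mean $\rho s$ given $(s,y)$. Put $\mu'_\rho=(\nu_\theta+\nu'_\rho)/2$, and take $\rho=\tau/p$.

By (4), $\mu'_0$ and $\mu'_\rho$ have the same moments up to order $d$ as $\mu_\theta$ and $\mu_{\theta+\tau v(z)}$, respectively. Since $\delta\le\kappa/24$, Lemma 3 gives, for large $n$,
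$$\mathrm{TV}(P_{\mu'_0},P_{\mu'_\rho})\ge\kappa/6-2\delta-o(1)\ge\kappa/13.\tag{5}$$

*Insensitivity.* Condition on the key, the padding, the mixture component of each address, and the trajectories drawn from $\nu_\theta$. These have the same law in both experiments in (5).

The sketch $M$ of our sensor is now a function of the signs $u_a$ of the remaining addresses. Their vectors $y_a$ are generated from the $s_a$, by the same rule in both experiments. So the report is the same randomized function of $(M,s)$ in both, whatever the other sensors send. The law of $(M,s)$ at $0$ is the product of its marginals at $\rho$. Lemma 5 and (5) give
$$\kappa/13\le|\rho|\sqrt{pb}\le\eta\sqrt{b/p}.$$
Hence $b\ge c\,pN/\varepsilon^2$. In case (a), $pN\ge ck$. In case (b), $pN\ge ck^{d-1-\lfloor d/2\rfloor}=ck^{\lceil d/2\rceil-1}$. □

## 6 Comparison with Sampling

In a **sampling scheme**, the coordinator receives the complete trajectories in a sample of size $m$ and may process them in any way. For this class we obtain the exact exponent for every $d$.

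**Theorem 5.** *Let $d\ge2$, $0<\delta\le9^{-d}/48$, $\varepsilon\le\varepsilon_0(k,d,\delta)$ and $n\ge n_0(k,d,\varepsilon)$. The least sample size of an $\varepsilon$-accurate $(d,\delta)$-private sampling scheme is $\Theta(k^{\lceil d/2\rceil}/\varepsilon^2)$.*

*Proof.* For the upper bound, split the sample at random into $m$ independent samples of size one. In each, let $Z_I$ count the copies on route $I$. The mean of $Z$ is $f$, and its covariance is a principal submatrix of $K_d$. By (1), $K_d\preceq\bar K_d$, whose diagonal entries are at most $k^{\lceil d/2\rceil}$. Apply Lemma 2.

For the lower bound, use construction (b) without a distinguished sensor. Put $y=2x-1$, split all $k$ sensors into $d$ groups, and let $\mathcal J$ consist of the $N=\Theta(k^d)$ sets with one sensor from each group. The base has density $1+\sum_J\theta_J\chi_J(y)$, with $r=1/N$. The probe now satisfies the second part of (4) for all $|J|\le d$.

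Let $\nu'_\rho$ be the law of $y$ after reweighting the probe by $1+\rho s$. Its moments of degree $1,\dots,d$ are $\rho p\chi_J(z)$ on $\mathcal J$ and zero elsewhere. Thus (5) follows as before.

Condition as before, so that the sampled addresses are fixed. Each sampled address from the probe component contributes divergence at most $p\psi(\rho)\le p\rho^2$, and their expected number is at most $m$. Pinsker's inequality gives $\kappa/13\le|\rho|\sqrt{pm}$. Hence $m\ge c\,pN/\varepsilon^2=\Omega(k^{\lceil d/2\rceil}/\varepsilon^2)$. □

A sample costs one bit per sensor and person even if the sampled persons are known in advance. In this regime it therefore takes order $k/\varepsilon^2$ bits for flows and $k^2/\varepsilon^2$ bits for three-stop routes. The sketches of Theorems 1 and 3 save a factor of order $k$ in both cases.

## 7 Discussion

An origin-destination matrix can be measured without revealing anything else, at a cost per sensor that does not grow with the network. As soon as three-stop routes are included, the cost grows at least linearly in the number of sensors, and trusting the coordinator does not remove this growth.

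The privacy notion does not hide what the short-route counts themselves imply, so it complements anonymity and differential privacy. It also requires that the key stay secret. The sketches of Theorems 1 and 3 are sums, so a sensor must first remove repeated readings; $b$ counts the final sketch and not this working memory. The coordinator in Theorem 2 takes time exponential in $k$. The threshold $\varepsilon_0$ comes from a compactness argument, and we have not optimized $n_0$ or tested the schemes experimentally.

Two gaps remain. For $d\ge4$ and high accuracy, the optimal exponent of $k$ lies between $\lceil d/2\rceil-1$ and $\gamma_d$; for $d=4$, between $1$ and $4/3$. For $d=3$ with an untrusted coordinator, it lies between $1$ and $2$, and we do not know whether a separate key for every route is the best possible design.
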